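\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cav}{cav}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Opaque Careers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm can describe pay by its distribution within a group while steering the high payments to the agents who are cheapest to pay. But agents remember what they were paid, and they can quit. We ask how much of the value of opacity survives. A principal with commitment power contracts repeatedly, under moral hazard, with Bayesian agents. Each agent has a permanent state that only the principal observes and that affects only her payoff. Assuming that every action can be incentivized, we characterize her value in the patient limit by an \emph{iterated concave closure}. Transparency is optimal in this limit if and only if all states share a shadow price of agent utility, so a long relationship can be opaque where a one-period contract is transparent. With two states and a regularity condition, the value is determined by a differential equation and is approached by promotion ladders. If the desired effort is fixed, wages are interior, and prudence is at least three times risk aversion (as with square-root utility), the principal keeps at least a share $e^{-\pi/2}\approx 0.208$ of what opacity would be worth if agents could never quit, whatever the distribution of states. This constant is sharp.
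\end{abstract}

\section{Introduction}

Employers and platforms often know what each worker costs them, and tell workers only how pay is distributed across a group. \citet{HH} model this practice with \emph{described contracts}. A description must match the payments made to the group, but the firm decides who receives which payment. It can profit by giving the high payments to the workers who are cheapest to pay.

Their model lasts one period, while the relationships that motivate it last for years. A worker who keeps receiving the low payment will stop believing that the group's distribution applies to him, and he can leave. If experience and exit eliminate the gains from opacity, transparency rules have little to do in long relationships. A recent result points in this direction: with private values, a designer whose mechanism must withstand everything that agents can learn from its repeated use does best by being transparent \citep{DS}.

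Does opacity survive when agents remember their pay and can quit? We show that it does if the firm can commit to a career, and we determine its value as the parties become patient. The firm faces a tradeoff that is absent from the one-period problem. It can underpay a costly worker only while he thinks he may be a cheap one. Each time it rewards some cheap workers, the others grow more pessimistic. It must therefore choose how fast to give up its information.

\subsection{Introductory Example}

A firm has equal numbers of two kinds of employees. As in the example of \citet{HH}, a dollar of pay costs the firm $1$ for a costly employee and $1/4$ for a cheap one. Employees do not know their kind. Suppose for now that effort is observable, that working for the wage $x$ gives utility $\sqrt x-1$, and that the outside option is $0$. A transparent firm pays everyone $1$, at an average cost of $5/8$.

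In a single period the firm can announce that half of its employees will earn $4/25$ and half will earn $64/25$. Expected utility is zero. When the high wage goes to the cheap employees, the cost falls to $2/5$. This scheme cannot be repeated. An employee who is paid $4/25$ knows that he will be paid $4/25$ again, and he quits.

Now divide a career into two phases of equal discounted weight, and let the firm announce:
\begin{center}
\fbox{\parbox{3.9in}{\textsc{New Employees}\medskip

{\small Everyone earns $4/9$ during probation. Afterwards, half of you will be promoted and earn $25/9$. The other half will earn $1$.}}}
\end{center}
The firm promotes the cheap employees. Utility is $-1/3$ during probation and either $2/3$ or $0$ afterwards, so nobody ever wants to leave. The description stays accurate given everything an employee has seen. Yet the cost is $9/16$, which is ten percent below the transparent cost. By the time a costly employee learns his kind, his loss is sunk.

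The firm could also promote in several waves, or run several tracks with different compositions. Our results cover all such schemes.

\subsection{Overview}

Section~\ref{sec:model} repeats the model of \citet{HH}. We keep their assumptions that the state space is finite and that the state affects neither the agent's utility nor the distribution of output. We require descriptions to be consistent within every group of agents who have seen the same history, so an agent who takes them at face value is a correct Bayesian. The principal can commit, and agents can quit in any period. We assume that every action can be incentivized and that the outside option lies within the range of utilities the principal can offer. We study the limit as the discount factor tends to one. As in \citet{Radner}, the cost of hidden effort vanishes in this limit. The cost of the right to quit need not.

Section~\ref{sec:properties} contains four theorems. Theorem~\ref{thm:closure} characterizes the principal's limit value. We attach a price to agent utility, compute a one-period value function at each price, and take concave closures in descending order of price. The proof constructs nearly optimal contracts.

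Theorem~\ref{thm:when} says that transparency is optimal in the limit if and only if all states share a shadow price. Equivalently, whenever opacity has value against agents who are bound for life, it has value against agents who can leave at any time.

Theorem~\ref{thm:two} solves the two-state case when the one-period value function is smooth and has strictly positive curvature in both composition and price. The value is approached by ladders in which the agents whose utility is cheap are promoted a few at a time, and later promotions are larger.

Theorem~\ref{thm:constant} measures how much opacity survives when the desired effort is fixed and wages are interior. If prudence is at least three times risk aversion, the surviving share is at least $e^{-\pi/2}$ in every population. For every smooth utility with positive risk aversion, $e^{-\pi/2}$ is the exact worst case as cost differences become small.

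Section~\ref{sec:application} returns to ride-hailing, where a platform that is transparent in one period is opaque in a long relationship. Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

A principal (she) employs a unit mass of agents (each of them he) in periods $t=0,1,\dots$. Each agent has a permanent state $s$ in a finite set $S$, with population distribution $f\in\Delta(S)$. Only the principal observes $s$. We write $e_s$ for the point mass at $s$.

In each period the agent takes a hidden action $a\in A$, produces an output $q$ in a finite set $Q$ with probability $\rho(q\mid a)$, and receives an outcome $x\in X$. The sets $A$ and $X$ are compact metric spaces and $X$ is connected, for instance an interval of wages. The agent's utility $u(a,x)$, the principal's payoff $v(a,s,x)$ and $\rho$ are continuous. Agents neither save nor borrow. Both parties evaluate payoff streams with the weights $(1-\delta)\delta^t$, where $\delta\in(0,1)$.

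An agent's \emph{history} lists the labels, outputs and outcomes that he has seen. At the outset the principal commits to a sorting rule $\sigma$ and a realized contract $g$, both Borel measurable. A period that starts at history $h$ runs as follows.
\begin{enumerate}
\item The agent receives a label $k$ drawn from $\sigma(\cdot\mid h,s)$.
\item He either quits, and gets $0$ from then on, or chooses an action.
\item Output $q$ is realized, and the outcome is drawn from $g(\cdot\mid h,k,q,s)$.
\end{enumerate}
A \emph{cohort} is the set of agents with a given history, and its \emph{composition} is the distribution of states within it.

\begin{definition}[Consistency]
A \emph{communicated contract} lists, for every history, a lottery over the next label or outcome. It is \emph{consistent} with $(\sigma,g)$ if each of these lotteries is the average, under the cohort's composition, of the state-dependent lotteries prescribed by $\sigma$ or $g$.
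\end{definition}

Compositions follow from $f$, $\sigma$ and $g$ by Bayes' rule. Output probabilities cancel from this calculation because they do not depend on $s$. A consistent communicated contract therefore states the agent's true conditional prospects, whatever actions he has taken.

\begin{definition}[Long-term described contract]
A \emph{long-term described contract} consists of $(\sigma,g)$, a consistent communicated contract, and recommended actions $a(h,k)$. It is \emph{feasible} if following the recommendations and never quitting is optimal for the agent. It is \emph{transparent} if the first label reveals the state, and \emph{opaque} otherwise.
\end{definition}

As in the one-period model, the principal must secure every agent's participation. Let $V_\delta(f)$ be the supremum of her payoffs over feasible contracts. Over transparent feasible contracts, the supremum is $\sum_s f(s)V_\delta(e_s)$.

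We call a pair $z=(a,x)$ a \emph{job}, and write $u(z)=u(a,x)$ and $v(z,p)=\sum_s p(s)v(a,s,x)$. Let $\bar u=\max u$ and $\|u\|=\max|u|$. We maintain the following assumption throughout.

\begin{assumption}\label{ass:main}
(i) We have $\bar u>0$, and some outcome $x$ has $\max_a u(a,x)\le 0$. (ii) There is $B<\infty$ such that every job $z=(a,x)$ has a score $\beta_z\colon Q\to[-B,B]$ for which $a$ maximizes $u(a',x)+\sum_q\rho(q\mid a')\beta_z(q)$ over $a'\in A$.
\end{assumption}

Part (ii) says that every action can be incentivized. It holds, for example, if $A$ is finite and the distributions $\rho(\cdot\mid a)$ are linearly independent. It also holds in Section~\ref{sec:application}, where $A$ is an interval.

\section{Properties of Long-Term Described Contracts}\label{sec:properties}

Our characterizations are built from a one-period problem without constraints.

\begin{definition}[Priced value function]
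For a composition $p\in\Delta(S)$ and a price $\lambda\ge0$, let
\[
\Phi(p,\lambda)\coloneqq\max_{z\in A\times X}\{v(z,p)+\lambda u(z)\}.
\]
A maximizer is a \emph{best job} at $(p,\lambda)$. A \emph{shadow price} of state $s$ is a minimizer of $\Phi(e_s,\cdot)$ on $[0,\infty)$.
\end{definition}

The function $\Phi$ is continuous and convex, and it is $\|u\|$-Lipschitz in $\lambda$. Since $\bar u>0$, the shadow prices of a state form a nonempty compact interval. They measure the marginal cost of utility for an agent who knows his state and is held to his outside option. We will use the following fact:
\begin{equation}\label{eq:sign}
\text{if $\lambda$ is at least a shadow price of $s$, some best job at $(e_s,\lambda)$ has $u\ge0$.}
\end{equation}
Indeed, if $\lambda$ exceeds a shadow price $\lambda_s$, any best job $z$ satisfies $v(z,e_s)+\lambda_su(z)\le\Phi(e_s,\lambda_s)\le v(z,e_s)+\lambda u(z)$. The case $\lambda=\lambda_s$ follows by compactness.

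We compare the principal's value with two benchmarks,
\[
V^T(f)\coloneqq\sum_s f(s)\min_{\lambda\ge0}\Phi(e_s,\lambda),
\qquad
V^B(f)\coloneqq\min_{\lambda\ge0}\sum_s f(s)\Phi(e_s,\lambda).
\]
The first will be the limit value of transparent contracts. The second bounds her payoff from any contract that gives agents nonnegative utility ex ante. By Lagrangian duality, she attains $V^B(f)$ if effort is contractible and agents can be bound for life before they learn anything.

\subsection{A Geometric Characterization}

Let $\cav F$ denote the concave closure of a function $F$ on $\Delta(S)$. If $F$ is continuous, so is $\cav F$, and each of its values is attained by a finite mixture. Fix $\bar\lambda>0$ such that every state has a shadow price in $[0,\bar\lambda]$.

\begin{definition}[Iterated concave closure]
Given a grid of prices $0=\lambda_0<\dots<\lambda_n=\bar\lambda$, write $\Phi_i=\Phi(\cdot,\lambda_i)$ and define
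\begin{equation}\label{eq:closure}
W_n\coloneqq\cav\Phi_n,\qquad W_i\coloneqq\cav\min\{\Phi_i,W_{i+1}\}\quad\text{for } i<n.
\end{equation}
The \emph{iterated concave closure} is $W_0$. The \emph{mesh} of the grid is $\max_i(\lambda_{i+1}-\lambda_i)$.
\end{definition}

Note that $W_0\le W_1\le\dots\le W_n$, and that $W_n(p)=\sum_sp(s)\Phi_n(e_s)$ because $\Phi_n$ is convex.

\begin{theorem}\label{thm:closure}
Under Assumption~\ref{ass:main}, the limit $V^*(f)\coloneqq\lim_{\delta\to1}V_\delta(f)$ exists for every $f\in\Delta(S)$. For every grid of mesh $\eta$,
\[
W_0(f)-\eta\|u\|\;\le\;V^*(f)\;\le\;W_0(f).
\]
\end{theorem}

In \eqref{eq:closure}, each closure reflects the principal's power to sort a cohort. Each minimum reflects the agents' power to quit, which can force the price of their utility up. The price never falls, because promises must be kept.

To prove the lower bound we use a simple class of plans that ignore moral hazard.

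\begin{definition}[Schedules]
A \emph{schedule} for a composition $p$, with payoffs $(V,U)$ for the principal and the agent, is a finite tree built from three operations.
\begin{itemize}
\item \emph{Tenure.} The cohort holds a job $z$ forever, and $(V,U)=(v(z,p),u(z))$.
\item \emph{Sorting.} The cohort is split as $p=\sum_kw_kp_k$, group $k$ follows a schedule for $p_k$ with payoffs $(V_k,U_k)$, and $(V,U)=\sum_kw_k(V_k,U_k)$.
\item \emph{Probation.} The cohort holds a job $z$ for a share $\alpha\in[0,1)$ of the remaining discounted time, and then follows a schedule for $p$ with payoffs $(V',U')$. Here $(V,U)=\alpha(v(z,p),u(z))+(1-\alpha)(V',U')$.
\end{itemize}
The schedule is \emph{retaining} if $U\ge0$ at every node.
\end{definition}

\begin{lemma}\label{lem:implement}
If a retaining schedule for $f$ has payoffs $(V,U)$, then $\liminf_{\delta\to1}V_\delta(f)\ge V$.
\end{lemma}

The proof, in Appendix~\ref{app:proofs}, provides incentives through a small performance account. The next lemma shows how the principal recovers the surplus that a schedule leaves to agents.

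\begin{lemma}[Break-even probation]\label{lem:probation}
Let a retaining schedule for $p$ have payoffs $(V',U')$, and let $u(z)<0$. Preceding it by a probation in $z$ with $\alpha=U'/(U'-u(z))$ gives a retaining schedule with $U=0$ and
\[
V\ge\min\{v(z,p)+\lambda u(z),\;V'+\lambda U'\}\qquad\text{for every }\lambda.
\]
\end{lemma}

\begin{proof}
This $\alpha$ lies in $[0,1)$ and gives $U=0$. So $V=V+\lambda U$, which is a convex combination of the two terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
We show (i) that $V_\delta(f)\le W_0(f)+(1-\delta)\bar\lambda\|u\|$, and (ii) that some retaining schedule for $f$ has $V\ge W_0(f)-\eta\|u\|$. By Lemma~\ref{lem:implement}, the upper and lower limits of $V_\delta(f)$ then lie in $[W_0(f)-\eta\|u\|,W_0(f)]$. Since $\eta$ is arbitrary, they coincide.

\emph{(i)} Fix a feasible contract. Let $\mathcal F_t$ be generated by the history at the end of period $t$. Let $p_t$ be the composition at that point, with $p_{-1}=f$, and let $z_t=(a_t,x_t)$. Then $(p_t)$ is a martingale, $z_t$ is $\mathcal F_t$-measurable, and the principal's expected payoff in period $t$ is $\E[v(z_t,p_t)]$.

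Set $i_{-1}=0$, and let $i_t$ be the least $i\ge i_{t-1}$ with $\Phi_i(p_t)\le W_i(p_t)$. The index $n$ always qualifies. If $\Phi_i(p)>W_i(p)$, then \eqref{eq:closure} forces $W_{i+1}(p)\le W_i(p)$. Hence $W_{i_t}(p_t)\le W_{i_{t-1}}(p_t)$, and concavity makes $W_{i_t}(p_t)$ a supermartingale that starts at $W_0(f)$. With $\Lambda_t=\lambda_{i_t}$, we obtain for every $t\ge0$
\begin{equation}\label{eq:period}
\E[v(z_t,p_t)+\Lambda_tu(z_t)]\le\E[\Phi_{i_t}(p_t)]\le\E[W_{i_t}(p_t)]\le W_0(f).
\end{equation}
The agent may quit in period $j+1$, so $\E[\sum_{t>j}\delta^tu(z_t)\mid\mathcal F_j]\ge0$. The process $\Lambda$ is adapted and nondecreasing, with $\Lambda_{-1}=0$. Therefore
\[
\E\sum_{t\ge0}\delta^t\Lambda_{t-1}u(z_t)=\E\sum_{j\ge0}(\Lambda_j-\Lambda_{j-1})\sum_{t>j}\delta^tu(z_t)\ge0.
\]
The increments of $\Lambda$ sum to at most $\bar\lambda$, so $\E\sum_t\delta^t\Lambda_tu(z_t)\ge-\bar\lambda\|u\|$. Averaging \eqref{eq:period} with weights $(1-\delta)\delta^t$ gives (i).

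\emph{(ii)} We show by downward induction on $i$ that every $p$ has a retaining schedule with
\begin{equation}\label{eq:induct}
V+\lambda_iU\ge W_i(p)-\eta\|u\|.
\end{equation}
The case $i=0$ is (ii). For $i=n$, sort agents by state, and use \eqref{eq:sign} to give state $s$ tenure in a best job at $(e_s,\bar\lambda)$ with $u\ge0$.

Let $i<n$. Since the principal can begin by sorting, it is enough to achieve \eqref{eq:induct} at every $p$ with $\min\{\Phi_i(p),W_{i+1}(p)\}$ in place of $W_i(p)$. Let $z$ be a best job at $(p,\lambda_i)$. If $u(z)\ge0$, tenure in $z$ gives $V+\lambda_iU=\Phi_i(p)$. If $u(z)<0$, take the schedule for $p$ from step $i+1$ and precede it by a break-even probation in $z$. Lemma~\ref{lem:probation} with $\lambda=\lambda_{i+1}$ gives
\[
V+\lambda_iU=V\ge\min\{\Phi_i(p)-\eta\|u\|,\;W_{i+1}(p)-\eta\|u\|\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:basic}
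The function $V^*$ is continuous and concave, and $V^T\le V^*\le V^B$. The value of transparent contracts converges to $V^T(f)$ as $\delta\to1$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:closure}, $V^*$ is a uniform limit of continuous concave functions. Closures do not change values at vertices, so $W_0(e_s)=\min_i\Phi_i(e_s)$ and $V^*(e_s)=V^T(e_s)$. This gives the last claim and, by concavity, $V^T\le V^*$. Finally, $V_\delta\le V^B$ for every $\delta$.
\end{proof}

\subsection{When Does Opacity Survive?}

We call $V^*(f)-V^T(f)$ the \emph{long-run value of opacity}. When it is positive, transparent contracts are strictly suboptimal for all $\delta$ close to one, by a per-period amount that stays bounded away from zero.

\begin{theorem}\label{thm:when}
Let Assumption~\ref{ass:main} hold and let $f$ have full support. The following are equivalent:
\begin{enumerate}
\item[(a)] $V^*(f)=V^T(f)$;
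\item[(b)] $V^B(f)=V^T(f)$;
\item[(c)] some $\lambda$ is a shadow price of every state.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (c) implies (b) by definition, and (b) implies (a) by Corollary~\ref{cor:basic}.

Suppose (c) fails. The sets of shadow prices are compact intervals, so two of them are disjoint. Thus there are states $L$ and $H$ and a price $\mu$ above every shadow price of $L$ and below every shadow price of $H$. For $s\in\{L,H\}$, we have $\gamma_s\coloneqq\Phi(e_s,\mu)-V^T(e_s)>0$. Let $z_s$ be a best job at $(e_s,\mu)$, and let $\lambda_s$ be a shadow price of $s$. Since $v(z_s,e_s)+\lambda_su(z_s)\le V^T(e_s)$, we have $(\mu-\lambda_s)u(z_s)\ge\gamma_s$. So $u(z_L)>0>u(z_H)$.

Let $p=\varepsilon e_L+(1-\varepsilon)e_H$, with $\varepsilon>0$ so small that $v(z_H,p)+\mu u(z_H)>V^T(p)$. Consider the schedule that sorts $p$ by state, gives $L$ tenure in $z_L$, and gives $H$ a retaining schedule worth at least $V^T(e_H)-\varepsilon\gamma_L$ to the principal. The latter exists by step (ii) above. The payoffs satisfy
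\[
V'+\mu U'\ge\varepsilon\bigl(V^T(e_L)+\gamma_L\bigr)+(1-\varepsilon)\bigl(V^T(e_H)-\varepsilon\gamma_L\bigr)>V^T(p).
\]
Precede this schedule by a break-even probation in $z_H$. Lemma~\ref{lem:probation} with $\lambda=\mu$, together with Lemma~\ref{lem:implement}, gives $V^*(p)>V^T(p)$. The function $V^*-V^T$ is concave and nonnegative, and $f$ is a mixture that puts positive weight on $p$. So (a) fails.
\end{proof}

The test in (c) requires solving only one known-state problem for each state. It does not involve the cost of assigning agents in different states to the same job. The reason is that this cost can be made second order. A share $\varepsilon$ of agents hold the wrong job for a share of time of order $\varepsilon$, and their promotion then lasts for the rest of their careers.

The principal's gain always leaves some agents below their outside option.

\begin{corollary}\label{cor:welfare}
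If a feasible contract gives the principal $V^T(f)+\gamma$ with $\gamma>0$, then the expected lifetime utility of agents in some state is at most $-\gamma/\bar\lambda$.
\end{corollary}

\begin{proof}
Let $(V_s,U_s)$ be the payoffs conditional on $s$, and let $\lambda_s\le\bar\lambda$ be a shadow price of $s$. Then $V_s+\lambda_sU_s\le V^T(e_s)$, so $\sum_sf(s)\lambda_sU_s\le-\gamma$.
\end{proof}

\subsection{Promotion Ladders}\label{sec:ladders}

In this subsection $S=\{L,H\}$, with shadow prices $\lambda_L<\lambda_H$. We identify a composition with the share $p\in[0,1]$ of state $H$.

Fix $\mu\in[\lambda_L,\lambda_H]$. A \emph{path} is a nondecreasing function $P\colon[\mu,\lambda_H]\to(0,1]$ with $P(\lambda_H)=1$ such that, for $\lambda<\lambda_H$, some best job at $(P(\lambda),\lambda)$ has $u<0$.

\begin{definition}[Promotion ladder]
Take a path $P$ and prices $\mu=\mu_0<\dots<\mu_m=\lambda_H$, and let $p_j=P(\mu_j)$. On rung $j<m$ of the \emph{promotion ladder}, a cohort with composition $p_j$ serves a break-even probation in a best job at $(p_j,\mu_j)$. A fraction $1-p_j/p_{j+1}$ of the cohort, all in state $L$, then receives tenure in a best job at $(0,\mu_{j+1})$. The others move to rung $j+1$. On rung $m$ only state $H$ remains, and it receives tenure in a best job at $(1,\lambda_H)$. Probation jobs are chosen with $u<0$ and, using \eqref{eq:sign}, tenure jobs with $u\ge0$.
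\end{definition}

\begin{lemma}\label{lem:ladder}
Let $P$ be a path. Suppose that $J\colon[\mu,\lambda_H]\to\R$ satisfies $J(\lambda)\le\Phi(P(\lambda),\lambda)$ and, for all $\lambda<\lambda'$,
\begin{equation}\label{eq:rung}
J(\lambda)\le\Bigl(1-\frac{P(\lambda)}{P(\lambda')}\Bigr)\Phi(0,\lambda')+\frac{P(\lambda)}{P(\lambda')}J(\lambda').
\end{equation}
Then $V^*(P(\mu))\ge J(\mu)$. If $\mu<\lambda_H$, every promotion ladder along $P$ with mesh $\eta$ gives the principal at least $J(\mu)-\eta\|u\|$.
\end{lemma}

\begin{proof}
If $\mu=\lambda_H$, use $V^*(1)=\Phi(1,\lambda_H)$. Otherwise let $(V_j,U_j)$ be the payoffs from rung $j$ on. We claim that $V_j+\mu_jU_j\ge J(\mu_j)-\eta\|u\|$. This is clear for $j=m$. For $j<m$, evaluate at the price $\mu_{j+1}$. The probation job is worth at least $\Phi(p_j,\mu_j)-\eta\|u\|$. By induction and \eqref{eq:rung}, the schedule that follows it is worth at least $J(\mu_j)-\eta\|u\|$. Lemma~\ref{lem:probation} gives the claim, and $U_0=0$. Now apply Lemma~\ref{lem:implement} and let $\eta\to0$.
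\end{proof}

The next theorem finds the best path. Subscripts $p$ and $\lambda$ on $\Phi$ denote derivatives.

\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass:main} hold and let $S=\{L,H\}$. Suppose $\Phi$ is twice continuously differentiable on $[0,1]\times[\lambda_L,\lambda_H]$, with $\Phi_{pp}>0$ and $\Phi_{\lambda\lambda}>0$ there. Then
\begin{equation}\label{eq:ode}
P'(\lambda)=\frac{-P\,\Phi_\lambda(P,\lambda)}{\Phi(0,\lambda)-\Phi(P,\lambda)+P\,\Phi_p(P,\lambda)},\qquad P(\lambda_H)=1,
\end{equation}
has a unique solution $P\colon(\lambda_L,\lambda_H]\to(0,1]$. It is increasing, and
\[
V^*(P(\lambda))=\Phi(P(\lambda),\lambda).
\]
For $\lambda<\lambda_H$ this value is approached by promotion ladders along $P$. The function $V^*$ is affine on $[0,p_*]$, where $p_*=\lim_{\lambda\downarrow\lambda_L}P(\lambda)$.
\end{theorem}

\begin{proof}
We construct the path, and then prove the lower and upper bounds.

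\emph{The path.} Since $\lambda_L$ and $\lambda_H$ are shadow prices, $\Phi_\lambda(0,\lambda)>0\ge\Phi_\lambda(1,\lambda)$ on $(\lambda_L,\lambda_H]$. The denominator $D$ in \eqref{eq:ode} is positive for $P>0$ because $\Phi_{pp}>0$. So the right side is locally Lipschitz in $P\in(0,1]$ and nonnegative at $P=1$. Solving backward from $\lambda_H$ gives a unique solution, which stays at most $1$ and can be continued unless it tends to $0$.

Along the solution, $\psi(\lambda)=\Phi_\lambda(P(\lambda),\lambda)$ satisfies the linear equation
\[
\psi'=\Phi_{\lambda\lambda}-(P\Phi_{p\lambda}/D)\,\psi.
\]
Since $\Phi_{\lambda\lambda}>0$ and $\psi(\lambda_H)\le0$, an integrating factor gives $\psi<0$ below $\lambda_H$. Hence $P$ is increasing. It cannot tend to $0$ at a price $\lambda>\lambda_L$, because that would give $\Phi_\lambda(0,\lambda)\le0$. By the envelope theorem, best jobs at $(P(\lambda),\lambda)$ have $u=\psi(\lambda)<0$ for $\lambda\in(\lambda_L,\lambda_H)$. So $P$ is a path on $[\mu,\lambda_H]$ for every $\mu>\lambda_L$.

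Let $\ell_\lambda$ be the affine function of $p$ that agrees with $\Phi(\cdot,\lambda)$ at $0$ and at $P(\lambda)$. Differentiating and using \eqref{eq:ode} gives
\begin{equation}\label{eq:lines}
\frac{\partial\ell_\lambda(p)}{\partial\lambda}=\Phi_\lambda(0,\lambda)\Bigl(1-\frac{p}{P(\lambda)}\Bigr).
\end{equation}
Thus $\ell_\lambda(p)$ decreases in $\lambda$ while $P(\lambda)<p$, and increases afterwards.

\emph{Lower bound.} Put $J(\lambda)=\Phi(P(\lambda),\lambda)=\ell_\lambda(P(\lambda))$. For $\lambda'>\lambda$, \eqref{eq:lines} gives $J(\lambda)\le\ell_{\lambda'}(P(\lambda))$. This is \eqref{eq:rung}, so Lemma~\ref{lem:ladder} applies.

\emph{Upper bound.} Fix $\mu\in(\lambda_L,\lambda_H]$ and a grid of mesh $\eta$ that contains $\mu$ and ends at $\bar\lambda=\lambda_H$. For $\lambda_i\ge\mu$, define the concave function $K_i=\min_{\lambda\in[\lambda_i,\lambda_H]}\ell_\lambda$. We claim that $W_i\le K_i+\eta\|u\|$. For $i=n$ we have $W_n=\ell_{\lambda_H}=K_n$. For the induction step, it suffices to show that $\min\{\Phi_i,W_{i+1}\}\le K_i+\eta\|u\|$.

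If $p\ge P(\lambda_{i+1})$, then $K_i(p)=K_{i+1}(p)$ by \eqref{eq:lines}, and the induction hypothesis bounds $W_{i+1}(p)$. If $p<P(\lambda_{i+1})$, then $K_i(p)=\ell_\lambda(p)$ for some $\lambda\in[\lambda_i,\lambda_{i+1}]$ with $p\le P(\lambda)$. Convexity in $p$ then gives
\[
\Phi_i(p)\le\Phi(p,\lambda)+\eta\|u\|\le\ell_\lambda(p)+\eta\|u\|.
\]
This proves the claim. Since $V^*\le W_0\le W_i$, letting $\eta\to0$ gives $V^*\le\ell_\mu$ on $[0,1]$. At $p=P(\mu)$ this matches the lower bound.

Finally, suppose $p_*>0$. As $\mu\downarrow\lambda_L$, the line $\ell_\mu$ tends to the chord of $V^*$ between $0$ and $p_*$. The concave function $V^*$ lies below this chord, so it equals the chord on $[0,p_*]$.
\end{proof}

In these ladders, agents who are waiting for promotion are underpaid and grow steadily more pessimistic. They stay because they are exactly compensated by the chance of promotion. An agent promoted at price $\lambda$ receives utility $\Phi_\lambda(0,\lambda)$ in every later period, so later promotions are larger. If the share of state $H$ is below $p_*$, the principal tells some agents in state $L$ their state at once, and puts everyone else on a ladder.

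\subsection{The Long-Run Value of Opacity}

We now compare the long-run value of opacity with $V^B-V^T$, its value against agents who are bound for life. One example governs the answer.

\paragraph{The quadratic example.} There is a single action, $X=[-1,1]$, and $u=2x$. The principal's payoff is $-x^2$ in state $L$ and $-x^2-2x$ in state $H$. At a price $\xi\in[0,1]$ the priced value is $(p-\xi)^2$. So the shadow prices are $0$ and $1$, $V^T=0$, and $V^B(p)=p(1-p)$. Equation \eqref{eq:ode} reads $P'=2(P-\xi)/P$. Its solution $P^\circ$ is given by
\begin{equation}\label{eq:spiral}
\xi=e^{-\theta}\cos\theta,\qquad P^\circ-\xi=e^{-\theta}\sin\theta,\qquad 0\le\theta\le\pi/2,
\end{equation}
since these functions satisfy $d\xi/d\theta=-P^\circ$ and $dP^\circ/d\theta=-2(P^\circ-\xi)$. The pair $(\xi,P^\circ-\xi)$ traces a quarter turn of a logarithmic spiral, and the path ends at
\[
p_*=\kappa\coloneqq e^{-\pi/2}.
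\]
Write $V^\circ$ for the limit value in this example. By Theorem~\ref{thm:two}, $V^\circ(P^\circ(\xi))=(P^\circ(\xi)-\xi)^2$, and $V^\circ(p)=\kappa p$ for $p\le\kappa$. It is convenient to measure both the mass of state $L$ and the value per agent in state $H$:
\[
N(\xi)\coloneqq\frac{1-P^\circ(\xi)}{P^\circ(\xi)},\qquad C(\xi)\coloneqq\frac{(P^\circ(\xi)-\xi)^2}{P^\circ(\xi)}.
\]

\begin{lemma}\label{lem:spiral}
We have $C(0)=\kappa$ and $V^\circ(p)\ge\kappa p(1-p)$ for all $p$. For $0\le\xi\le\xi'\le1$,
\begin{align}
C(\xi)&\le C(\xi')+\bigl(N(\xi)-N(\xi')\bigr)(\xi')^2,\label{eq:sp1}\\
C(\xi)&\ge\kappa\bigl[N(\xi)\xi^2+(1-\xi)^2\bigr].\label{eq:sp2}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. We apply the lemma to wage contracts in which the principal wants the same effort from everyone.

\begin{assumption}[Fixed effort]\label{ass:fixed}
The set $X$ is an interval, $u(a,x)=\tilde u(x)-c(a)$, and $v(a,s,x)=b(a,s)-\tau_sx$ with $\tau_s>0$. On the interior of $X$, $\tilde u$ is three times continuously differentiable and $\tilde u'>0>\tilde u''$. There are an action $a^*$ and an interior wage $x_0$ with $\tilde u(x_0)=c(a^*)$, and utility is scaled so that $\tilde u'(x_0)=1$. For every $p$ and every $\lambda\in[\min_s\tau_s,\max_s\tau_s]$, some best job at $(p,\lambda)$ consists of $a^*$ and an interior wage.
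\end{assumption}

\begin{theorem}\label{thm:constant}
Let Assumptions~\ref{ass:main} and \ref{ass:fixed} hold.
\begin{enumerate}
\item[(i)] Suppose that prudence is at least three times absolute risk aversion, that is, $\tilde u'\tilde u'''\ge3(\tilde u'')^2$. Then for every $f\in\Delta(S)$,
\[
V^*(f)-V^T(f)\;\ge\;e^{-\pi/2}\,\bigl(V^B(f)-V^T(f)\bigr).
\]
\item[(ii)] Fix $\tilde u$ and $x_0$, with no condition on prudence. Consider all environments and populations with $V^B(f)>V^T(f)$ and $\max_s\tau_s\le(1+\varepsilon)\min_s\tau_s$. The infimum over them of $(V^*(f)-V^T(f))/(V^B(f)-V^T(f))$ tends to $e^{-\pi/2}$ as $\varepsilon\to0$. In particular, the constant in (i) is sharp for each utility to which (i) applies.
\end{enumerate}
\end{theorem}

The condition in (i) covers the utilities $x^\gamma$ with $1/2\le\gamma<1$. It places no bound on the number of states or on the spread of costs.

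\begin{proof}
We first compute $\Phi$ and reduce to two states. We then prove (i) and (ii).

\emph{The priced value.} Let $y(r)=\tilde u(x)-\tilde u(x_0)$, where $x$ solves $\tilde u'(x)=1/r$. This $x$ increases in $r$. We have $y(1)=0$ and $y'(r)=-\tilde u'(x)^3/\tilde u''(x)>0$. Write $M=\sum_sp(s)\tau_s$, and let $\lambda\in[\min_s\tau_s,\max_s\tau_s]$. The best job in Assumption~\ref{ass:fixed} gives the agent $y(\lambda/M)$. This is zero at $\lambda=M$, so $\tau_s$ is a shadow price of $s$ and $\Phi(p,M)=V^T(p)$. The envelope theorem and Taylor's formula give
\begin{equation}\label{eq:G}
\Phi(p,\lambda)-V^T(p)=M\int_1^{\lambda/M}y(r)\,dr=\frac{(\lambda-M)^2}{M}\,\chi\Bigl(\frac\lambda M\Bigr),
\end{equation}
where $\chi(r)=\int_0^1(1-t)\,y'(1+t(r-1))\,dt$ is positive and continuous. The condition in (i) says that $-(\tilde u')^3/\tilde u''$ is nondecreasing. In that case $y'$ and $\chi$ are nondecreasing.

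\emph{Reduction to two states.} Choose $\lambda^*\in[\min_s\tau_s,\max_s\tau_s]$ with $\sum_sf(s)y(\lambda^*/\tau_s)=0$. Consider the polytope of all $p\in\Delta(S)$ with $\sum_sp(s)y(\lambda^*/\tau_s)=0$. For each such $p$, the price $\lambda^*$ minimizes the convex function $\sum_sp(s)\Phi(e_s,\cdot)$. So $V^B$ is affine on the polytope. The polytope contains $f$, and its extreme points are supported on at most two states. Since $V^*$ is concave and $V^T$ is affine, it suffices to prove the lower bounds in (i) and (ii) for at most two states. With one state, or with equal costs, $V^B=V^T$ and there is nothing to prove.

So let $S=\{L,H\}$ and $d=\tau_H-\tau_L>0$. Index prices by $\xi\in[0,1]$, with $\lambda=\tau_L+d\xi$, and let $G(p,\xi)$ denote the quantity in \eqref{eq:G}. Then
\begin{equation}\label{eq:G2}
G(p,\xi)=\frac{d^2\chi(\lambda/M)}{M}\,(p-\xi)^2,
\qquad
V^B(p)-V^T(p)=\min_{\xi\in[0,1]}\{(1-p)G(0,\xi)+pG(1,\xi)\}.
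\end{equation}

\emph{Proof of (i).} Fix $\xi_0\in[0,1]$, let $\mu=\tau_L+d\xi_0$, and put $\gamma_s=d^2\chi(\mu/\tau_s)/\tau_s$. Since $\chi$ is nondecreasing and $M\le\tau_H$, we have $\gamma_H\le\gamma_L$ and, for all $p$ and all $\xi\ge\xi_0$,
\begin{equation}\label{eq:compare}
G(p,\xi)\ge\gamma_H(p-\xi)^2,\qquad G(0,\xi)\ge\gamma_L\xi^2.
\end{equation}
The first inequality is an equality at $(1,\xi_0)$, and the second is an equality at $\xi_0$.

We follow the spiral with fewer agents in state $L$. For $\xi\in[\xi_0,1]$, define $P$ and $J$ by
\[
\frac{1-P(\xi)}{P(\xi)}=\frac{\gamma_H}{\gamma_L}N(\xi),\qquad J(\xi)=V^T(P(\xi))+\gamma_HP(\xi)C(\xi).
\]
We check the hypotheses of Lemma~\ref{lem:ladder}. The function $P$ is increasing, $P(1)=1$, and $P(\xi)\ge P^\circ(\xi)>\xi$ for $\xi<1$. Hence $M>\lambda$ there, the best job has $u<0$, and $P$ is a path. Since $(p-\xi)^2/p$ increases in $p$ for $p>\xi$, \eqref{eq:compare} gives $G(P,\xi)/P\ge\gamma_HC(\xi)$. This is the condition $J\le\Phi$. After canceling the affine function $V^T$ and dividing by $P(\xi)$, condition \eqref{eq:rung} becomes
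\[
\gamma_HC(\xi)\le\frac{\gamma_H}{\gamma_L}\bigl(N(\xi)-N(\xi')\bigr)G(0,\xi')+\gamma_HC(\xi'),
\]
which follows from \eqref{eq:compare} and \eqref{eq:sp1}.

At $p=P(\xi_0)$, Lemma~\ref{lem:ladder} and \eqref{eq:sp2} now give
\begin{align*}
V^*(p)-V^T(p)&\ge\gamma_H\,p\,C(\xi_0)\ge\kappa\,\gamma_H\,p\,\bigl[N(\xi_0)\xi_0^2+(1-\xi_0)^2\bigr]\\
&=\kappa\bigl[(1-p)G(0,\xi_0)+pG(1,\xi_0)\bigr]\ge\kappa\bigl(V^B(p)-V^T(p)\bigr).
\end{align*}
The coefficients $\gamma_s$ depend continuously on $\xi_0$, and hence so does this $p$. It equals $1$ at $\xi_0=1$ and some $p_0>0$ at $\xi_0=0$. This proves (i) on $[p_0,1]$. For $p<p_0$, take $\xi_0=0$. The function $V^*-V^T$ is concave, vanishes at $0$, and is at least $\gamma_Hp_0C(0)=\kappa\gamma_Hp_0$ at $p_0$. So
\[
V^*(p)-V^T(p)\ge\kappa\gamma_Hp=\kappa\,p\,G(1,0)\ge\kappa\bigl(V^B(p)-V^T(p)\bigr).
\]

\emph{Proof of (ii).} Let $\gamma_-$ and $\gamma_+$ be the least and greatest values of $d^2\chi(\lambda/M)/M$ over $\lambda,M\in[\tau_L,\tau_H]$. Since $\chi$ is positive and continuous, $\gamma_+/\gamma_-\to1$ uniformly as $\tau_H/\tau_L\to1$. By \eqref{eq:G2}, $V^B(p)-V^T(p)$ lies between $\gamma_-p(1-p)$ and $\gamma_+p(1-p)$. We claim that
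\begin{equation}\label{eq:sandwich}
\gamma_-V^\circ\le V^*-V^T\le\gamma_+V^\circ.
\end{equation}
The first inequality follows on $[\kappa,1]$ from Lemma~\ref{lem:ladder} and \eqref{eq:sp1}, with $P=P^\circ$ and $J=V^T(P^\circ)+\gamma_-P^\circ C$. It extends to $[0,\kappa]$ by concavity.

For the second, take a grid on $[0,1]$ for the quadratic example, with iterated closure $W_0^\circ$. Map the grid affinely onto $[\tau_L,\tau_H]$ and add the price $0$. The recursion \eqref{eq:closure} is monotone in $\Phi$, and it commutes with positive scaling and with adding an affine function of $p$. So $V^*\le W_1\le V^T+\gamma_+W_0^\circ$. Letting the mesh vanish gives \eqref{eq:sandwich}.

By \eqref{eq:sandwich} and Lemma~\ref{lem:spiral}, the ratio in (ii) is at least $\kappa\gamma_-/\gamma_+$. For $0<p\le\kappa$ it is at most $\kappa\gamma_+/(\gamma_-(1-p))$. Two-state environments with a single action satisfy both assumptions when $\tau_H/\tau_L$ is close to $1$. Letting $p\to0$ and $\tau_H/\tau_L\to1$ completes the proof.
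\end{proof}

\begin{remark}\label{rem:cara}
Part (i) needs some restriction on utility. With constant absolute risk aversion and widely spread costs, the surviving share can be arbitrarily small.
\end{remark}

Appendix~\ref{app:proofs} gives the example.

\section{Application: Careers on a Ride-Hailing Platform}\label{sec:application}

\subsection{Setting}

We repeat the ride-hailing environment of \citet{HH}. A driver who exerts effort $a\in[0,1]$ finds a passenger ($q=1$) with probability $a$. His utility from pay $x\in[0,\bar x]$ is $\sqrt x-a^2/2$. The platform earns $ab_s-\tau_sx$, where $b_s>0$ is its revenue per ride and $\tau_s>0$ is its cost per dollar of pay. Their per-ride contracts are those that pay nothing when $q=0$. Drivers do not know how the platform values them. Assumption~\ref{ass:main} holds with $\beta_z(q)=aq$.

Let $\lambda_s=(b_s^2\tau_s)^{1/3}$. Assume that $\max_sb_s<\min_s\lambda_s$ and that $\bar x$ is large, so that best jobs are interior for prices in a neighborhood of $[\min_s\lambda_s,\max_s\lambda_s]$. Write $b(p)$ and $\tau(p)$ for averages under $p$. At these prices the best job has $a=b(p)/\lambda$ and $\sqrt x=\lambda/(2\tau(p))$, and
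\[
\Phi(p,\lambda)=\frac{b(p)^2}{2\lambda}+\frac{\lambda^2}{4\tau(p)}.
\]
So $\lambda_s$ is the unique shadow price of $s$, and Theorem~\ref{thm:when} gives the following.

\begin{remark}
For $f$ with full support, transparency is optimal in the patient limit if and only if $b_s^2\tau_s$ is the same in every state.
\end{remark}

\subsection{Discussion}

Suppose there are two states with the same cost of pay, and that rides in the high-demand state bring more revenue. In one period the optimal described contract is transparent \citep[Remark~1]{HH}, so a transparency mandate changes nothing. In a long relationship the conclusion reverses. The shadow prices differ, and a sufficiently patient platform strictly prefers opacity.

Under transparency, high-demand drivers work harder and earn more. Their marginal utility of money is lower, so their utility is expensive. Theorem~\ref{thm:two} applies and shows how the platform can use this difference. It pools the two kinds of drivers in a probationary job. It then gradually moves low-demand drivers to jobs with less effort and more pay than they would have under transparency. Each driver breaks even in expectation on entering the ladder, and the high-demand drivers end up below their outside option.

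\section{Related Literature}\label{sec:lit}

The stage game, described contracts and the value of opacity are due to \citet{HH}. They characterize the one-period value by a single concave closure, following \citet{AM} and \citet{KG}, and give sufficient conditions for transparency in terms of the shape of the value function. The idea that a principal with private values gains by exploiting differences in shadow prices across her types goes back to \citet{MT}. It underlies the equivalence of (b) and (c) in Theorem~\ref{thm:when}. What that theorem adds is the equivalence with (a).

The closest work on learning is \citet{DS}. They require a mechanism to remain incentive compatible and individually rational given what its repeated use reveals, and they show that transparency is then optimal under private values. They study screening, and their dynamic foundation evaluates payoffs by the limit of means, under which an initial phase has no weight. Our probations last on the order of $1/(1-\delta)$ periods and keep a fixed weight as $\delta\to1$. Theorem~\ref{thm:when} shows that, with discounting and commitment, eventual learning does not make transparency optimal.

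Gradual disclosure also rewards or retains agents in \citet{ES} and \citet{Ball}. \citet{ZMRT} solve a two-state problem without transfers, at a fixed discount factor, using beliefs and promised utility as state variables. Their policy reveals one state conclusively over time, as our ladders do. \citet{KSZ} develop a duality method for persuasion in stopping problems, and also obtain differential equations for a multiplier. In their setting all continuing histories can be merged, so the multiplier depends only on time. Here different cohorts hold different jobs, and the multiplier depends on the history. Theorem~\ref{thm:closure} nevertheless gives the limit value for any finite number of states.

Several of our tools are borrowed. A multiplier that rises when a worker threatens to quit appears in \citet{HarrisH} and is developed in general by \citet{MM}. Lemma~\ref{lem:implement} adapts the logic of \citet{Radner}. Once the quitting constraints are priced, our problem resembles a zero-sum game in which one player splits a belief and the other raises a price. \citet{LR} characterize the limit values of games with such irreversible moves, extending \citet{MZ}. The recursion \eqref{eq:closure} is an explicit counterpart of their functional equations, although our proof does not use their results. The family of lines in Theorem~\ref{thm:two} is in the spirit of the martingales of \citet{AY}.

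\section{Conclusion}\label{sec:conclusion}

We characterized the value of long-term described contracts for patient agents who remember everything and can quit at any time. Unless all states share a shadow price, opacity keeps a positive value. By Corollary~\ref{cor:welfare}, accurate descriptions and free exit then fail to keep every kind of agent at his outside option. A mandate to reveal the state at hiring would do so, and it can bind in markets where a one-period analysis finds it redundant.

Our results use the principal's commitment to future pay, and the four theorems concern the patient limit. We have not characterized optimal contracts at a fixed discount factor, where hidden effort remains costly, or contracts for agents who can save. We also do not know the largest class of utilities for which the bound $e^{-\pi/2}$ holds in every population.

\appendix

\section{Proofs}\label{app:proofs}

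\begin{proof}[Proof of Lemma~\ref{lem:implement}]
Fix $\varepsilon\in(0,1)$ and take $\delta$ close to $1$.

\emph{Timing.} Delete probations with $\alpha=0$. Let each remaining probation end after any given period with probability $(1-\delta)(1-\alpha)/(\delta\alpha)$, independently of everything else. This probability is at most $1$ for large $\delta$, and it gives the probation the expected discounted weight $\alpha$. At a sorting node, send state $s$ to group $k$ with probability $w_kp_k(s)/p(s)$.

In each period the agent is then at a probation or tenure node $\nu$, with job $z_\nu$, and the label announces $\nu$. If $\nu'$ is the next period's node, the schedule's utilities satisfy
\begin{equation}\label{eq:bellman}
U(\nu)=(1-\delta)u(z_\nu)+\delta\,\E[U(\nu')\mid\nu],\qquad 0\le U(\nu)\le\bar u.
\end{equation}
If agents always held the job $z_\nu$, the principal would earn exactly $V$.

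\emph{The contract.} Since $X$ is connected, Assumption~\ref{ass:main}(i) gives, for each $w\in[0,\bar u]$, an outcome $x(w)$ with $\max_au(a,x(w))=w$. Whenever the agent is paid $x(w)$, recommend a maximizing action. Center each score $\beta_z$ so that it has mean zero under the action in $z$. Then $|\beta_z|\le2B$.

Each agent has an account $\omega$, which starts at $1/2$. Define
\[
R(\nu,\omega)=(1-\varepsilon)U(\nu)+\varepsilon\bar u\omega.
\]
If $\omega\notin[1/4,3/4]$ when $\nu$ is announced, the agent is \emph{retired}: he receives $x(R(\nu,\omega))$ forever. Otherwise the label also announces an independent coin toss.
\begin{itemize}
\item With probability $\varepsilon$, he receives $x(\bar u\omega)$ in this period and his account is unchanged.
\item With probability $1-\varepsilon$, he is assigned the job $z_\nu=(a,x)$. He is told to choose $a$, he receives $x$ whatever the output, and his account changes by $(1-\delta)\beta_{z_\nu}(q)/(\delta\varepsilon\bar u)$.
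\end{itemize}
In both cases the node then moves as above. For $\delta\ge1/2$, the account moves by at most $K(1-\delta)$ per period, where $K=4B/(\varepsilon\bar u)$. So for large $\delta$ it stays in $[0,1]$, and $R\in[0,\bar u]$. The state enters only through the sortings. Hence every cohort at node $\nu$ has the composition that the schedule assigns to $\nu$, and the agent forecasts $\nu'$ as in \eqref{eq:bellman}.

\emph{Feasibility.} We verify that $R$ solves the agent's Bellman equation. This is clear at retirement. Otherwise, suppose that next period's value is $R$. In the first case above, the recommended action is optimal and yields
\[
(1-\delta)\bar u\omega+\delta\bigl[(1-\varepsilon)\E[U(\nu')\mid\nu]+\varepsilon\bar u\omega\bigr]\ge0.
\]
In the second case, an action $a'$ yields
\[
(1-\delta)\Bigl[u(a',x)+\sum_q\rho(q\mid a')\beta_{z_\nu}(q)\Bigr]+\delta\bigl[(1-\varepsilon)\E[U(\nu')\mid\nu]+\varepsilon\bar u\omega\bigr].
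\]
By Assumption~\ref{ass:main}(ii), this is maximized at $a$. By \eqref{eq:bellman}, the maximum equals
\[
(1-\varepsilon)U(\nu)+\varepsilon\bigl[(1-\delta)u(z_\nu)+\delta\bar u\omega\bigr],
\]
which is nonnegative once $\delta\bar u/4\ge(1-\delta)\|u\|$. So quitting is never profitable. Averaging the two cases gives $R(\nu,\omega)$. Thus $R$ is a bounded solution of the Bellman equation, it is the agent's value, and obedience is optimal.

\emph{The principal's payoff.} Under obedience the account, stopped at retirement, is a martingale with steps of size at most $K(1-\delta)$. By Doob's inequality, the probability of retirement by period $T$ is at most $16K^2(1-\delta)^2T$. The principal's payoff therefore differs from $V$ by at most
\[
2\max|v|\cdot\bigl[\varepsilon+16K^2(1-\delta)^2T+\delta^T\bigr].
\]
With $T=\lceil(1-\delta)^{-3/2}\rceil$, the last two terms vanish as $\delta\to1$. Since $\varepsilon$ was arbitrary, the lemma follows.
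\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spiral}]
We have $C(0)=P^\circ(0)=\kappa$. Inequality \eqref{eq:sp1} is \eqref{eq:rung} for the quadratic example, divided by $P^\circ(\xi)$. It was verified for $\xi>0$ in the proof of Theorem~\ref{thm:two}, and it extends to $\xi=0$ by continuity.

Multiplied by $P^\circ$, inequality \eqref{eq:sp2} reads
\begin{equation}\label{eq:sp3}
(P^\circ-\xi)^2\ge\kappa\bigl[(P^\circ-\xi)^2+P^\circ(1-P^\circ)\bigr].
\end{equation}
Put $w=(P^\circ-\xi)/P^\circ=\sin\theta/(\sin\theta+\cos\theta)$. Then \eqref{eq:sp3} is equivalent to $N\le(1/\kappa-1)w^2$. By \eqref{eq:spiral},
\[
\frac{dN}{d\theta}=\frac{2w}{P^\circ},\qquad\frac{d(w^2)}{d\theta}=\frac{2w}{(\sin\theta+\cos\theta)^2}.
\]
So $dN/d(w^2)=e^\theta(\sin\theta+\cos\theta)$, which increases on $[0,\pi/2]$. Thus $N$ is a convex function of $w^2\in[0,1]$. It equals $0$ at $w=0$ and $1/\kappa-1$ at $w=1$, which proves \eqref{eq:sp3}.

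Finally, $V^\circ(p)\ge\kappa p(1-p)$ follows from \eqref{eq:sp3} when $p\ge\kappa$, and from $V^\circ(p)=\kappa p$ otherwise.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:cara}]
Take a single action, $u=1-e^{-x}$, and two states with $\tau_L<\tau_H=1$. Let $X$ be a large interval around $x_0=0$. Then
\[
\Phi(p,\lambda)-V^T(p)=M\log(M/\lambda)-M+\lambda,
\]
and Theorem~\ref{thm:two} applies. As $\tau_L\to0$, the right side of \eqref{eq:ode} converges to $P/\lambda-1$, uniformly on compact sets on which $P,\lambda>0$. So for fixed $\lambda\in(0,1)$, the solution $P(\lambda)$ converges to $p=\lambda k$, where $k=1+\log(1/\lambda)$. At the composition $P(\lambda)$, the difference $V^*-V^T$ converges to $p(\log k-1+1/k)$. The difference $V^B-V^T=\E[\tau\log\tau]-\E[\tau]\log\E[\tau]$ converges to $p\log(1/p)=p(k-1-\log k)$. The ratio of these limits tends to $0$ as $\lambda\to0$.
\end{proof}

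\end{document}
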